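# Forgetting without cycles in rock-scissors-paper

Claude

*Autonomous unpublished manuscript*

**Abstract.** Agents who remember more of their past games judge their opponents more accurately, but act on older information. We ask how much they can remember if equilibrium is to be stable at every learning rate. We consider an infinite population playing any zero sum rock-scissors-paper game. Each agent moves toward the best response to the interactions he recalls, and the probability of recall is a non-increasing function of age which vanishes beyond age $m$. As $m\to\infty$, the largest mean number of recalled interactions compatible with linear stability at all rates is $(C+o(1))\ln^2m$, with $C$ explicit. Above this capacity, periodic solutions exist at some rate. Every asymptotically optimal forgetting curve decays like $1/t$ on a logarithmic scale. With a smaller constant in place of $C$, such a curve makes all solutions converge at all rates. In the symmetric game we also show that no weighting of memories by age, even with negative weights, escapes the logarithmic barrier.

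## I. Introduction

William James held that "forgetting is as important a function as recollecting" [1]. Games of cyclic dominance give this a precise meaning. Burridge [2] studied rock-scissors-paper players who recall their last $m$ interactions, and who shift their strategy by a fraction $\epsilon$ toward the best response after each game. The rule is a delayed relative of sampling best response dynamics [3]. A longer memory sharpens the response but also delays it, and in the symmetric game he found that cycles appear once $\epsilon m^2$ exceeds a constant. A similar instability occurs in a resource sharing game [4]. Both papers suggest replacing the sharp cutoff in memory with a forgetting curve, without pursuing the idea.

Spreading out a delay is known to help in scalar problems. For a given mean, a discrete delay is the least stable [5]. Sufficiently dispersed gamma delays never destabilize the neural model of [6], and exponential delays produce no Hopf bifurcation in two-strategy replicator dynamics [7]. These results concern negative feedback. In rock-scissors-paper the feedback is almost a pure rotation, which a very small phase lag can destabilize, and its strength grows with the amount remembered.

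In this paper we ask which forgetting curves are stable at *every* update rate, and how much such a curve can retain. The question matters whenever the speed of learning is not tuned to the memory. We show that no curve of fixed shape can retain more than a bounded number of interactions. Among all curves of span $m$ the capacity is asymptotic to $C\ln^2m$. We find $C$ for all payoffs, and show that attaining it forces nearly hyperbolic forgetting. We then prove global convergence at a fixed fraction of the capacity. Finally, for the symmetric game, we show that agents who extrapolate trends by reweighting their memories can improve on this responsiveness by at most a constant factor.

Power law forgetting is familiar in psychology [8], where it has been explained as an adaptation to the statistics of the environment [9]. Here it arises from a requirement of collective stability. Several of our tools come from control theory. The upper bound is a form of Bode's gain-phase relation [10], combined with the observation that stability over a range of parameters makes an analytic function omit a ray, as in Tannenbaum's treatment of gain margins [11]. The global result adapts Popov's method [12], with an energy related to the Lyapunov functions of perturbed best response dynamics [13].

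## II. Model Definition

We label rock, scissors and paper $1,2,3$, with indices taken modulo 3. The payoff matrix and its Nash equilibrium are

$$
A=\begin{pmatrix}0&\alpha&-\gamma\\-\alpha&0&\beta\\ \gamma&-\beta&0\end{pmatrix},\qquad q=\frac{(\beta,\gamma,\alpha)}{\alpha+\beta+\gamma},
$$

where $\alpha,\beta,\gamma>0$. If an agent recalls $N_i$ plays of strategy $i$, and $M=\sum_iN_i$, then

$$
(AN)_i-(AN)_{i+1}=(\alpha+\beta+\gamma)(Mq_{i-1}-N_{i-1}).\tag{1}
$$

His best response $\mathrm{BR}(N)$ is the uniform distribution on the strategies which maximize $(AN)_i$.

A *forgetting curve of span $m$* is a non-increasing, right-continuous function $\rho:[0,\infty)\to[0,1]$, not identically zero, which vanishes for $t\ge m$. Interactions are forgotten independently, and one of age $t$ is still recalled with probability $\rho(t)$. We define

$$
n=\int_0^m\rho(t)\,dt,\qquad g=\rho/n,\qquad G(s)=\int_0^m g(t)e^{-st}dt .
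$$

Each agent meets random opponents at unit rate, so $n$ is the mean number of interactions he recalls. At each meeting he moves his mixed strategy a fraction $\epsilon\in(0,1]$ of the way to $\mathrm{BR}(N)$, and then stores the new observation.

Let $x(t)$ be the mean strategy, a point of the simplex $\Delta$. In an infinite population the counts $N_i$ are independent Poisson variables with means $n(g*x_i)(t)$. Writing $p(y)=\mathbb E\,\mathrm{BR}(N)$ when these means are $ny_i$, we obtain

$$
\dot x=\epsilon\,[\,p(g*x)-x\,].\tag{2}
$$

We take this delay equation, with a continuous initial history in $\Delta$, as our model. The step curve $\rho=1_{[0,m)}$ is the counterpart of the model in [2]. The differences are that we measure age in time rather than in interactions, update before storing, and split ties evenly.

We show below that (2) has a unique fixed point $x^*$, at which the derivative of $p$ along the simplex has eigenvalues $-d\pm i\Omega$ with $d,\Omega\geq0$. The characteristic equations are therefore

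$$
1+s/\epsilon+dG(s)=\pm i\Omega G(s).\tag{3}
$$

We call $\rho$ *robustly stable* if all roots of (3) have negative real part for every $\epsilon\in(0,1]$.

Throughout, $K$ and $c$ denote positive constants which depend only on the payoffs and may change from line to line. We write $e_j$ for the unit vectors, $\mathcal T$ for the plane $\sum_i z_i=0$, and $\Pi$ for the orthogonal projection onto $\mathcal T$. The map $(Jz)_i=(z_{i+1}-z_{i-1})/\sqrt3$ rotates $\mathcal T$ through a right angle.

## III. Results

### A. The capacity of a stable memory

The capacity is expressed through a normal vector $\xi\in\mathcal T$ with mean $z$ and covariance $\operatorname{diag}(q)-qq^{\mathsf T}$. There is a unique mean $z=z^*$ for which $\mathbb P(\xi_{i+1}>0>\xi_{i-1})=q_i$ for all $i$. Let $W_j(z)$ be the density of $\xi_j$ at zero, multiplied by $\mathbb P(\xi_{j-1}>0\mid\xi_j=0)$. Evaluating at $z^*$, we define

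$$
a=\sqrt{W_1W_2+W_2W_3+W_3W_1},\qquad d_0=\frac{\exp\left(-\frac12\sum_i (z_i^*)^2/q_i\right)}{8\pi\sqrt{q_1q_2q_3}},
$$

$$
C=\left(\frac{2d_0}{\pi a\ln(1+d_0)}\right)^2 .
$$

In the symmetric game $z^*=0$, $a=\frac34\sqrt{3/\pi}$ and $d_0=3\sqrt3/(8\pi)$, in agreement with the expansion coefficients of [2]. Then

$$
C=\frac{1}{\pi^3\ln^2\left(1+\frac{3\sqrt3}{8\pi}\right)}\approx0.913 .
$$

Given $n\ll m$, let $\Lambda=\ln(m/n)$ and $b=\ln(1+d_0)/\Lambda$. We define the *hyperbolic curve*

$$
\rho(t)=\frac{b\,n^{1-b}}{d_0(1-b)}\left[\max(t,n)^{b-1}-m^{b-1}\right],\qquad 0\le t\le m.\tag{4}
$$

**Theorem 1.** *Fix the payoffs and $0<\delta<C$. The following hold for all sufficiently large $m$.*

*(a) The curve (4) with $n=(C-\delta)\ln^2m$ is robustly stable.*

*(b) For every forgetting curve of span $m$ with $n\ge(C+\delta)\ln^2m$, there is a rate $\epsilon\in(0,1)$ at which $x^*$ is linearly unstable, and a rate $\epsilon\in(0,1)$ at which (2) has a nonconstant periodic solution.*

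Stability also constrains the shape of the curve.

**Theorem 2.** *(a) Every robustly stable curve satisfies $\int_t^{2t}g\le K/\sqrt n$ for all $t>0$.*

*(b) Along any sequence of robustly stable curves with $m\to\infty$ and $n/\ln^2m\to C$, we have, for each fixed $0<u<1$,*

$$
\rho(m^u)=m^{-u+o(1)},\qquad \int_0^{m^u}g\ \longrightarrow\ \frac{(1+d_0)^u-1}{d_0}.
$$

The quantity $\sup_t\int_t^{2t}g$ is unchanged when a curve is stretched in time or scaled in height. By (a), a robustly stable curve of any fixed shape therefore has bounded $n$.

### B. Global convergence

Linear stability does not exclude large cycles. These can be excluded at the cost of a constant factor.

**Theorem 3.** *There is a constant $c_0>0$, depending only on the payoffs, such that the following holds for all sufficiently large $m$. With the curve (4) and $n=c_0\ln^2m$, every solution of (2) converges to $x^*$, for every $\epsilon\in(0,1]$.*

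Together with Theorem 1(b), this shows that the largest memory which never produces a cycle has order exactly $\ln^2m$.

### C. Agents who extrapolate

Burridge compared plain counting with regression, which corrects for the age of the data. To see whether such corrections help, we take $\alpha=\beta=\gamma=1$ and let agents best respond to

$$
N=\sum_k w(t_k)\,e_{j_k},
$$

where $t_k$ and $j_k$ are the ages and types of the recalled interactions. The weight $w$ is any measurable real function. For example, $w(t)=4-6t/m$ with the step curve removes the bias caused by a linear trend.

The mean strategy obeys $\dot x=\epsilon[\mathbb E\,\mathrm{BR}(N)-x]$, and $q$ is a fixed point. Against a stationary opponent playing $q+z$, the response $\mathrm{BR}(N)$ earns $\chi|z|^2+O(|z|^3)$ on average. We call $\chi$ the *responsiveness*. For plain counting, $\chi=\sqrt3\,\Omega\sim\frac94\sqrt{n/\pi}$.

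**Theorem 4.** *In the symmetric game, let $\rho$ have span $m\ge2$ and let $w$ be arbitrary. If the linearization at $q$ has no characteristic root with positive real part for any $\epsilon\in(0,1]$, then $\chi\le K\ln m$, with $K$ an absolute constant.*

Plain counting with hyperbolic forgetting already achieves this order, whereas the step curve has $\chi$ of order $\sqrt m$.

## IV. Theory

### A. The response to a sample

**Lemma 1.** *On $\mathcal T$ we have $Dp(y)=-d(y)I+JS(y)$, where $d(y)\ge0$ and $S(y)$ is symmetric and positive semidefinite. The map $p$ has a unique fixed point $x^*$. With $d=d(x^*)$ and $\Omega=\sqrt{\det S(x^*)}$, we have $d\to d_0$ and $\Omega/\sqrt n\to a$ as $n\to\infty$. For large $n$ and all $y\in\Delta$,*

$$
\|S(y)\|\le K\sqrt n,\qquad d(y)\le Ke^{-cn|y-x^*|^2},\qquad|\nabla d(y)|\le Kn^2,\tag{5}
$$

*and $S(y)\ge c\sqrt n\,I$ when $|y-x^*|\le n^{-1/2}$.*

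*Proof.* We condition on the Poisson sample size $M$, so that $N$ is multinomial. The case $M=0$ contributes a constant to $p$. For $M\ge1$ we remove ties by replacing $Mq$ in (1) with one of the six vectors $\ell=Mq\pm\tau\Pi e_j$, where $\tau>0$ is small. Put $k_i=\lfloor\ell_i\rfloor$. Then $\mathrm{BR}$ is the average, over the six choices, of the rule

$$
\text{play } i\ \text{ if }\ N_{i+1}>k_{i+1}\ \text{ and }\ N_{i-1}\le k_{i-1}.
$$

The fractional parts of the $\ell_i$ sum to 1 or 2, so $\sum_i k_i$ is $M-1$ or $M-2$.

Let $X$ be multinomial with $M-1$ trials and probabilities $y$. The derivative of $\mathbb Ef(N)$ in a direction $z\in\mathcal T$ is $M\sum_jz_j\mathbb Ef(X+e_j)$. When $f$ indicates that $i$ is played, this equals $\lambda^+_{i+1}z_{i+1}-\lambda^-_{i-1}z_{i-1}$, where

$$
\lambda_j^+=M\,\mathbb P(X_j=k_j,\ X_{j+1}\le k_{j+1}),\qquad \lambda_j^-=M\,\mathbb P(X_j=k_j,\ X_{j-1}>k_{j-1}).
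$$

Since $\sum_i X_i=M-1$, we have $\lambda_j^+-\lambda_j^-=M\,\mathbb P(X=k)$ for every $j$. Both sides vanish if $\sum_i k_i=M-2$. Let $\lambda_j(y)$ and $d(y)$ be the averages of $(\lambda_j^++\lambda_j^-)/2$ and $M\,\mathbb P(X=k)/2$ over the six choices and over $M$. Then

$$
(Dp\,z)_i=\lambda_{i+1}z_{i+1}-\lambda_{i-1}z_{i-1}-d(y)z_i .
$$

This has the stated form, with $S=\sqrt3\,\Pi\operatorname{diag}(\lambda)$ and $\det S=\lambda_1\lambda_2+\lambda_2\lambda_3+\lambda_3\lambda_1$.

A fixed point exists by Brouwer's theorem. The average of $Dp$ along a segment has the same form as $Dp$, so its eigenvalues have nonpositive real part. Two distinct fixed points would give it the eigenvalue 1, so the fixed point is unique.

Since $k=Mq+O(1)$, Stirling's formula and Pinsker's inequality give, uniformly on $\Delta$,

$$
\lambda_j^\pm\le K\sqrt M,\qquad M\,\mathbb P(X=k)\le Ke^{-cM|y-q|^2}.
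$$

The derivative formula above gives $|\nabla(M\,\mathbb P(X=k))|\le KM^2$. Averaging over $M$ proves (5) with $q$ in place of $x^*$.

Now let $y=q+z/\sqrt n$, with $z$ in a compact set, and let $|M-n|\le n^{2/3}$. The bounds just proved make other values of $M$ negligible. By the local limit theorem, uniformly, $\lambda_j^\pm/\sqrt n\to W_j(z)>0$. When $\sum_i k_i=M-1$, we also have

$$
M\,\mathbb P(X=k)\to\frac{\exp(-\frac12\sum_i z_i^2/q_i)}{2\pi\sqrt{q_1q_2q_3}}.\tag{6}
$$

Averaging the fractional parts of $\ell$ shows that the proportion of the six choices with $\sum_i k_i=M-1$ is $\frac12-\sum_i((Mq_i))$. Here $((t))=t-\lfloor t\rfloor-\frac12$ off the integers, and $((t))=0$ on them. The averages of $((Mq_i))$ over long blocks of consecutive $M$ tend to zero uniformly in the position of the block. This follows from periodicity if $q_i$ is rational, and from Weyl's theorem otherwise. The Poisson law is asymptotically shift invariant in total variation, so $\mathbb E((Mq_i))\to0$. Hence $d(y)$ tends to one quarter of the limit in (6).

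It remains to locate $x^*$. The maps $z\mapsto p(q+z/\sqrt n)$ converge locally in $C^1$ to $p_\infty(z)=(\mathbb P(\xi_{i+1}>0>\xi_{i-1}))_i$. The derivative of $p_\infty$ is $J$ times a positive definite matrix, so $p_\infty$ is injective, again by averaging along segments. Since $q^{\mathsf T}A=0$ and $A$ is injective on $\mathcal T$,

$$
\mathbb E\max_i(A\xi)_i\ \ge\ \max_i(Az)_i\ \ge\ c|z| .
$$

The left side therefore has a minimum $z^*$. At this point $p_\infty^{\mathsf T}A$ annihilates $\mathcal T$. It also annihilates $q$, so it vanishes, and $p_\infty(z^*)=q$. This nondegenerate solution persists in the equation $p(q+z/\sqrt n)=q+z/\sqrt n$. Thus $\sqrt n(x^*-q)\to z^*$, and the remaining claims follow. ∎

### B. Mixtures of sharp cutoffs

Every forgetting curve is a mixture of step curves. With the probability measure $\nu(dT)=-T\,dg(T)$ on $(0,m]$,

$$
g(t)=\int_{T>t}\frac{\nu(dT)}{T},\qquad G(s)=\int\frac{1-e^{-sT}}{sT}\,\nu(dT).\tag{7}
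$$

We define $V(T)=\nu((0,T])$ and $\eta=\sup_T\nu([T,2T])$. Since $\rho\le1$, we have $V(T)\le Tg(0)\le T/n$.

For $\operatorname{Re}s\ge0$, the integrand for $G$ in (7) lies within $|s|T/2$ of 1 and has modulus at most $2/(|s|T)$. Summing over dyadic ranges of $T$ gives $|G(s)-V(1/|s|)|\le K\eta$ for $s\neq0$. Consequently, for all $T>0$,

$$
|G(s)-V(T)|\le K\eta\,\bigl(1+\bigl|\ln(|s|T)\bigr|\bigr).\tag{8}
$$

The curve (4) corresponds to

$$
\nu(dT)=\frac b{d_0}\Bigl(\frac Tn\Bigr)^b\frac{dT}T=\frac b{d_0}\bigl(1+d_0V(T)\bigr)\frac{dT}{T},\qquad n\le T\le m.\tag{9}
$$

This measure has mass one and is supported on $T\ge n$, so (4) has integral $n$ and is at most 1. Its distribution function $V$ is Lipschitz in $\ln T$ with constant $K/\Lambda$. In particular $\eta\le K/\Lambda$.

### C. A gain-phase inequality

Bode's relation says that a gain can fall with frequency only at the price of a phase lag. Stability does not bound this lag frequency by frequency, because the frequency response may wind around the critical points $\pm i$. The square roots in the next lemma remove this difficulty.

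**Lemma 2.** *Let $D$ and $F$ be Laplace transforms of real integrable functions on $[0,m]$. Suppose that the equations*

$$
1+s/\epsilon+D(s)=\pm iF(s)\tag{10}
$$

*have no root with $\operatorname{Re}s>0$ for any $\epsilon\in(0,1]$. Put $P(s)=1+s+D(s)$, and for real $\sigma>0$ let*

$$
Z(\sigma)=\tfrac12\left(F(\sigma)+\sqrt{F(\sigma)^2+P(\sigma)^2}\right).
$$

*Then*

$$
-\sigma Z'(\sigma)\le\sigma+\frac2\pi\int_0^\infty|1+D(i\omega)|\,\frac{2\sigma^2\omega}{(\sigma^2+\omega^2)^2}\,d\omega.\tag{11}
$$

The kernel in (11) is a probability density in $\omega$.

*Proof.* As $\epsilon$ runs over $(0,1]$, the number $1-1/\epsilon$ runs over $(-\infty,0]$. The hypothesis therefore says that both functions $(P\mp iF)/s$ omit $(-\infty,0]$ in the right half plane. Using principal square roots, we define the analytic functions

$$
B_\pm=e^{\pm i\pi/4}\sqrt s\,\sqrt{(P\mp iF)/s},\qquad \zeta=\frac{B_++B_-}2,\qquad\tilde\zeta=\frac{B_+-B_-}2 .
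$$

They satisfy $B_\pm^2=F\pm iP$ and $\zeta\tilde\zeta=iP/2$. On the positive real axis $B_-=\overline{B_+}$, so $\zeta^2=(\operatorname{Re}B_+)^2=Z$. Thus $\zeta^2$ continues $Z$ analytically, and it is $O(1+|s|)$.

As $s\to i\omega$ with $\omega>0$, all limiting values satisfy $\operatorname{Im}B_+\ge0$ and $\operatorname{Re}B_-\ge0$. Suppose that $\operatorname{Im}\zeta^2<0$ for such a limit. If $\operatorname{Im}\zeta<0$, the first inequality gives $|\operatorname{Im}\zeta|\le|\tilde\zeta|$. Otherwise $\operatorname{Re}\zeta<0$, and the second gives $|\operatorname{Re}\zeta|\le|\tilde\zeta|$. In either case

$$
\operatorname{Im}Z\ge-2|\zeta||\tilde\zeta|=-|P(i\omega)| .
$$

In the first quadrant consider

$$
h(s)=\frac1\pi\int_0^\infty\frac{\operatorname{Im}(s^2)}{|s^2+\omega^2|^2}\,|P(i\omega)|\,2\omega\,d\omega .
$$

This is a nonnegative harmonic function, with boundary values $|P|$ on the imaginary axis and zero on the real axis. The function $\operatorname{Im}Z+h$ has nonnegative lower limits on both open half axes, and is bounded below by a negative multiple of $1+|s|$. By the Phragmén–Lindelöf principle it is nonnegative in the quadrant.

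This function vanishes on the real axis, so its derivative with respect to $\arg s$ is nonnegative there. That is,

$$
\sigma Z'(\sigma)+\frac2\pi\int_0^\infty|P(i\omega)|\frac{2\sigma^2\omega}{(\sigma^2+\omega^2)^2}\,d\omega\ge0 .
$$

Finally, $|P(i\omega)|\le\omega+|1+D(i\omega)|$, and the kernel has mean $\pi\sigma/2$. ∎

### D. Linear stability at every rate

*Proof of Theorem 1(a).* For $\omega>0$, equations (7) and (9) give

$$
0\le-\operatorname{Im}G(i\omega)\le\frac b{d_0}\int_0^\infty\frac{1-\cos u}{u^2}\bigl(1+d_0V(u/\omega)\bigr)du\le\frac{\pi b}{2d_0}\Bigl(1+d_0V(1/\omega)+\frac K\Lambda\Bigr).
$$

The last step uses the Lipschitz bound on $V$. By (8), $\operatorname{Re}G(i\omega)\ge V(1/\omega)-K/\Lambda$. By Lemma 1, $d\to d_0$ and

$$
\frac{\pi b\,\Omega}{2d_0}\to\sqrt{1-\delta/C}<1 .
$$

For large $m$ it follows that $\Omega|\operatorname{Im}G|<1+d\operatorname{Re}G$ on the whole imaginary axis. Since $G$ vanishes at infinity in the closed right half plane, the maximum principle gives $\operatorname{Re}[(-d\pm i\Omega)G(s)]<1$ throughout that half plane. There $\operatorname{Re}(1+s/\epsilon)\ge1$, so (3) has no root. ∎

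*Proof of Theorem 1(b).* Suppose that $n$ is large and that (3) has no root with positive real part for any $\epsilon\in(0,1]$. We apply Lemma 2 with $D=dG$ and $F=\Omega G$. Note that $0\le Z-\Omega G\le K$ on $(0,1]$.

Since $|G|\le1$, inequality (11) first gives $-\sigma Z'\le K$ on $(0,1]$. Therefore $G(\sigma)-G(2\sigma)\le K/\Omega$ for $\sigma\le\frac12$. The function $(1-e^{-u})/u$ is strictly decreasing, so by (7) this difference is at least $c\,\nu([1/\sigma,2/\sigma])$. As $V(4)\le4/n$, we obtain

$$
\eta\le K/\Omega.\tag{12}
$$

We now feed this estimate back into (11). By (8) and (12),

$$
|1+dG(i\omega)|\le1+dG(\sigma)+\frac K\Omega\bigl(1+|\ln(\omega/\sigma)|\bigr).
$$

The mean of $|\ln(\omega/\sigma)|$ under the kernel is finite and independent of $\sigma$. Hence, for $\sigma\le1$,

$$
-\sigma Z'\le\Bigl(\sigma+\frac2\pi+\frac K\Omega\Bigr)\Bigl(1+\frac{d}\Omega Z\Bigr).
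$$

We integrate this inequality, using $Z(\sigma)/\Omega=V(1/\sigma)+O(1/\Omega)$. For $1\le T\le T'$ the result is

$$
\ln\frac{1+d\,V(T')}{1+d\,V(T)}\le\frac d\Omega\Bigl(\frac2\pi+\frac K\Omega\Bigr)\ln\frac{T'}T+\frac K\Omega.\tag{13}
$$

Take $T=1$ and $T'=m$, where $V(1)\le1/n$ and $V(m)=1$. Lemma 1 then gives $n\le(C+o(1))\ln^2m$. So, under the hypothesis of (b), there is a root with positive real part at some rate $\epsilon_1$. By continuity we may take $\epsilon_1<1$.

For periodic solutions we use the following form of the Hopf theorem [14]. Consider a smooth one-parameter family of retarded delay equations with a fixed point. Suppose that zero is not a characteristic root at $\epsilon_0$, and that there are no imaginary roots at nearby parameters other than $\epsilon_0$. Suppose also that the number of roots with positive real part near some root $i\omega_0$, counted with multiplicity, differs on the two sides of $\epsilon_0$. Then nonconstant periodic solutions exist arbitrarily close to the fixed point, at parameters arbitrarily close to $\epsilon_0$.

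Write $\mu=-d\pm i\Omega$. Any root of (3) with $\operatorname{Re}s\ge0$ satisfies $s=\epsilon(\mu G(s)-1)$, so $|s|\le\epsilon(|\mu|+1)$. For small $\epsilon$ this forces $G(s)$ close to 1 and hence $\operatorname{Re}s<0$, so no such root exists. Zero is never a root.

An imaginary root requires $\operatorname{Re}[\mu G(i\omega)]=1$. The left side is real analytic and tends to zero at infinity, so there are finitely many solutions, each determining at most one $\epsilon$. The number of unstable roots must therefore change at one of finitely many rates in $(0,\epsilon_1)$, and the Hopf theorem applies there. Since $x^*$ is interior for large $n$, the resulting small cycles lie in $\Delta$. ∎

*Proof of Theorem 2.* By (7), $\int_t^{2t}g\le tg(t)\le2\eta$. Part (a) follows from (12) when $n$ is large, and is trivial when $n$ is bounded.

For (b), the coefficient of $\ln(T'/T)$ in (13) is $(1+o(1))\ln(1+d_0)/\ln m$. Applying (13) to the pairs $(1,m^u)$ and $(m^u,m)$ bounds $V(m^u)$ from both sides, and gives

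$$
1+d_0V(m^u)\to(1+d_0)^u .
$$

Since $\int_0^tg=V(t)+tg(t)$ and $tg(t)\le2\eta\to0$, this proves the second claim. For the first, fix $u<u'<1$. Then

$$
n\,m^{-u'}\bigl[V(m^{u'})-V(m^u)\bigr]\le\rho(m^u)\le n\,m^{-u}.
$$

The bracket has a positive limit, $n=m^{o(1)}$, and $u'$ may be taken arbitrarily close to $u$. ∎

### E. Global stability

*Proof of Theorem 3.* We first split the response into a Hamiltonian part and a radial contraction. For $y\in\Delta-x^*$ let

$$
v(y)=p(x^*+y)-x^*,\qquad\varphi(y)=2\int_0^1\tau\,d(x^*+\tau y)\,d\tau\ \ge0 .
$$

Then $\operatorname{div}(\varphi y)=2d(x^*+y)=-\operatorname{div}v$. Since the domain is convex, there is a function $H$ with

$$
v=J\nabla H-\varphi y .
$$

Let $\bar d$ and $\bar S$ be the averages of $d(\cdot)$ and $S(\cdot)$ along the segment from $x^*$ to $x^*+y$. Then $v=-\bar dy+J\bar Sy$, so $\nabla H=\bar Sy+(\varphi-\bar d)J^{-1}y$. By Lemma 1,

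$$
Q(y):=\langle\nabla H,y\rangle=\langle\bar Sy,y\rangle\ge c\min(\sqrt n|y|^2,|y|).
$$

From (5) we have $|\varphi y|\le K\min(|y|,n^{-1/2})$ and $|\bar Sy|^2\le K\sqrt n\,Q$. Consequently

$$
|y|^2\le KQ,\qquad|\nabla H|^2\le K\sqrt n\,Q,\qquad|\varphi y|^2\le KQ/\sqrt n.\tag{14}
$$

The bounds (5) also show that $y\mapsto\varphi y$ has Lipschitz constant at most $Kn^2$.

Given a solution of (2), the function $y=g*x-x^*$ satisfies $\dot y/\epsilon+y=g*v(y)$ for $t>m$. Let $Y$ be $y$ multiplied by the piecewise linear cutoff which equals 1 on $[m+1,t_1]$ and vanishes outside $[m,t_1+1]$. Put $U=\nabla H(Y)$ and $\Phi=\varphi(Y)Y$. On the whole line,

$$
\dot Y/\epsilon+Y=g*(JU-\Phi)+r,\tag{15}
$$

where $r$ is bounded and supported on two intervals of length $m+1$. Thus $\|r\|\le R$, with $R$ independent of $t_1$. From here on, norms and inner products are those of $L^2(\mathbb R)$.

Let $\mathcal E=\int Q(Y)\,dt$. Since $\langle U,\dot Y\rangle=\int\frac{d}{dt}H(Y)\,dt=0$, pairing (15) with $U$ gives

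$$
\mathcal E=\langle U,g*JU\rangle-\langle U,g*\Phi\rangle+\langle U,r\rangle.\tag{16}
$$

Because $J$ is antisymmetric, only $\operatorname{Im}G(i\omega)$ contributes to the first term under Plancherel's identity. By (8), $|\operatorname{Im}G|\le K/\Lambda$. By (14), the first term is therefore at most $K\sqrt n\,\mathcal E/\Lambda$.

For the second term, let $G_0=V(1/\epsilon)\ge0$. Since $\langle U,\Phi\rangle=\int\varphi Q\,dt\ge0$,

$$
-\langle U,g*\Phi\rangle\le\frac1{2\pi}\int|G(i\omega)-G_0|\,|\hat U|\,|\hat\Phi|\,d\omega .
$$

By (14), $\|U\|\|\Phi\|\le K\mathcal E$. We divide the integral into three ranges.

*Low frequencies, $|\omega|\le\epsilon$.* Here $G_0\le V(1/|\omega|)\le|G|+K/\Lambda$. Equation (15) gives $|G||\hat U|\le2|\hat Y|+|\hat\Phi|+|\hat r|$. The contribution is at most

$$
2\bigl(2\|Y\|+\|\Phi\|+R\bigr)\|\Phi\|+K\mathcal E/\Lambda\ \le\ K(n^{-1/4}+\Lambda^{-1})\mathcal E+KR\sqrt{\mathcal E}.
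$$

*Middle frequencies, $\epsilon<|\omega|\le\epsilon n^4$.* By (8), $|G-G_0|\le K\ln n/\Lambda$. The contribution is at most $K\mathcal E\ln n/\Lambda$.

*High frequencies, $|\omega|>\epsilon n^4$.* The Lipschitz bound and (15) give

$$
\|\dot\Phi\|\le Kn^2\epsilon\,(\|Y\|+\|U\|+\|\Phi\|+R).
$$

The contribution is at most $2\|U\|\|\dot\Phi\|/(\epsilon n^4)\le Kn^{-3/2}\mathcal E+KR\sqrt{\mathcal E}$.

Collecting terms in (16), we find

$$
\mathcal E\le K\left(\frac{\sqrt n}\Lambda+n^{-1/4}\right)\mathcal E+Kn^{1/4}R\sqrt{\mathcal E},
$$

where $K$ depends only on the payoffs. With $n=c_0\ln^2m$, the first coefficient tends to $K\sqrt{c_0}$. We choose $c_0$ so that this limit is less than $\frac12$. For large $m$, and every $\epsilon$, the quantity $\mathcal E$ is then bounded independently of $t_1$.

By (14), $y$ is square integrable. It is also Lipschitz, so $y\to0$. Equation (2) now gives $x\to x^*$. ∎

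### F. Weighted memories

For Theorem 4 we must bound the damping term $D$ in (10), whatever the weights. This rests on an estimate of Littlewood–Offord type.

**Lemma 3.** *Let $w_1,\dots,w_M$ be nonzero real numbers, and let $\Sigma=\sum_kw_kX_k$, where the $X_k$ are independent and uniform on $\{\Pi e_1,\Pi e_2,\Pi e_3\}$. Then $\sum_k\mathbb P(|\Sigma|\le3|w_k|)\le K$, with $K$ absolute.*

*Proof.* Let $\psi(\kappa)$, for $\kappa\in\mathcal T$, be the modulus of the characteristic function of $\Sigma$. Esseen's inequality in the plane [15] states that

$$
\mathbb P(|\Sigma|\le3r)\le Kr^2\int_{|\kappa|\le1/r}\psi\,d\kappa\qquad(r>0).
$$

Round each $|w_k|$ up to a power of two, and let $r_1>r_2>\cdots$ be the distinct values obtained. This sorts the weights into classes $1,2,\dots$. Let $v_j$ be the sum of $w_k^2$ over classes $j,j+1,\dots$, and put $1/r_0=0$. Esseen's inequality bounds our sum by

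$$
K\sum_jv_j\int_{1/r_{j-1}<|\kappa|\le1/r_j}\psi\,d\kappa.\tag{17}
$$

The characteristic function of $X_k$ has modulus at most $e^{-c|\kappa|^2}$ for $|\kappa|\le1$. On the $j$th shell, therefore, $\psi\le e^{-cv_j|\kappa|^2}\psi_j$. Here $\psi_j$ is the modulus of the characteristic function of a subsum $\Sigma_j$, which contains one term from each of the classes $1,4,7,\dots$ preceding $j$. In particular the first term of (17) is bounded.

Let $j\ge2$. Successive weights in $\Sigma_j$ fall in modulus by a factor greater than 4. So $\Sigma_j$ is uniform on at least $3^{(j-1)/3}$ points, at mutual distances at least $r_{j-1}/3$. If $\Sigma_j'$ is an independent copy and $R\ge1/r_{j-1}$, then

$$
\frac1{\pi R^2}\int\psi_j^2\,e^{-|\kappa|^2/R^2}d\kappa=\mathbb E\,e^{-R^2|\Sigma_j-\Sigma_j'|^2/4}\le K3^{-j/3}.
$$

By the Cauchy–Schwarz inequality, the mean of $\psi_j$ over any centred disc of radius at least $1/r_{j-1}$ is at most $K3^{-j/6}$. The function $v_j\exp[-cv_j\max(|\kappa|,1/r_{j-1})^2]$ is a positive mixture of indicators of such discs, and its integral is at most $K$. The $j$th term of (17) is therefore at most $K3^{-j/6}$, which is summable. ∎

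*Proof of Theorem 4.* The ages $u$ and types $j$ of recalled interactions form a Poisson process with intensity $\rho(u)x_j(t-u)\,du$. By the perturbation formula for Poisson processes [16], the linearization at $x=q+z$ is

$$
\dot z(t)/\epsilon+z(t)=\int_0^m\rho(u)\,B(w(u))\,z(t-u)\,du,\qquad B(w)z=\sum_jz_j\,\mathbb E\,\mathrm{BR}(N+we_j),
$$

where $N$ has its law at $x\equiv q$. The map $B(w)$ on $\mathcal T$ commutes with cyclic relabelling. It therefore has the form $-f_1(w)I+f_2(w)J$, with $|f_1|,|f_2|\le K$. The characteristic equations are (10), where $D$ and $F$ are the Laplace transforms of $\rho f_1(w)$ and $\rho f_2(w)$. Since $A=\sqrt3J$, the payoff against a stationary $q+z$ is $\sqrt3F(0)|z|^2+O(|z|^3)$. Thus $\chi=\sqrt3F(0)$.

The matrix with columns $\mathbb E\,\mathrm{BR}(N+we_j)$ has column sums one. Taking its trace on $\mathcal T$ gives

$$
2f_1(w)=\mathbb E\Bigl[1-\sum_i\mathrm{BR}_i(N+we_i)\Bigr].\tag{18}
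$$

Suppose that $|\Pi N|>2|w|$. The worst strategy against $N$ then trails the best by more than $2|w|$, so it is not a best response to any $N+we_j$. Call the other two strategies $i$ and $j$. By antisymmetry of $A$, their payoff difference equals $(AN)_i-(AN)_j+wA_{ij}$ at both $N+we_i$ and $N+we_j$. The bracket in (18) therefore vanishes, ties included. Hence $|f_1(w)|\le\mathbb P(|\Pi N|\le2|w|)$. Also $f_1(0)=0$.

Write $w_k=w(t_k)$. Mecke's formula [16], followed by Lemma 3 applied conditionally on the ages, gives

$$
\begin{aligned}
\int_0^m\rho\,|f_1(w)|\,du&\le\mathbb E\,\#\{k:w_k\ne0,\ |\Pi(N-w_ke_{j_k})|\le2|w_k|\}\\
&\le\mathbb E\,\#\{k:w_k\ne0,\ |\Pi N|\le3|w_k|\}\ \le\ K .
\end{aligned}
$$

So $|D|\le K$ on the closed right half plane, and Lemma 2 gives $-\sigma Z'\le K$ on $(0,1]$. Since $\rho f_2(w)$ is bounded, we have $Z(1)\le K$ and $|F(0)-F(m^{-2})|\le K$. Finally $F\le Z$ on the positive real axis, so

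$$
F(0)\le K+Z(m^{-2})\le K+K\ln m .
$$

This proves the theorem. ∎

## V. Conclusion

We have determined how much an infinite population of rock-scissors-paper players can remember if its fixed point is to be linearly stable at every update rate. With a memory spanning $m$ interactions, the capacity is asymptotic to $C\ln^2m$, and it is reached only by nearly hyperbolic forgetting. The mechanism is simple. A sample of size $n$ produces a response of strength $\sqrt n$. Stability then allows each doubling of age to hold a fraction of order at most $1/\sqrt n$ of the sample, and the number of doublings available is of order $\ln m$.

Some questions remain. We have proved global convergence only at a fixed fraction of the capacity, and have not determined whether large cycles can coexist with the stable fixed point closer to it. We have not studied the stability of the cycles in Theorem 1(b), or the fluctuations of a finite population. Theorem 4 covers all age-weighted counts in the symmetric game, but not nonlinear estimators such as exact logistic regression.

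## References

[1] W. James, *The Principles of Psychology* (Holt, 1890), Ch. 16.

[2] J. Burridge, Memory and limit cycles in rock-scissors-paper, arXiv:1507.00471.

[3] D. Oyama, W. H. Sandholm and O. Tercieux, Theor. Econ. **10**, 243 (2015).

[4] J. Burridge, Y. Gao and Y. Mao, Does good memory help you win games?, arXiv:1505.02592.

[5] S. Bernard and F. Crauste, Optimal linear stability condition for scalar differential equations with distributed delay, arXiv:1405.7333.

[6] T. Omi and S. Shinomoto, Phys. Rev. E **77**, 046214 (2008).

[7] N. Ben-Khalifa, R. El-Azouzi and Y. Hayel, Hopf bifurcations in replicator dynamics with distributed delays, arXiv:1703.06721.

[8] J. T. Wixted and E. B. Ebbesen, Psychol. Sci. **2**, 409 (1991).

[9] J. R. Anderson and L. J. Schooler, Psychol. Sci. **2**, 396 (1991).

[10] H. W. Bode, *Network Analysis and Feedback Amplifier Design* (Van Nostrand, 1945).

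[11] A. Tannenbaum, Int. J. Control **32**, 1 (1980).

[12] V. M. Popov, *Hyperstability of Control Systems* (Springer, 1973).

[13] J. Hofbauer and E. Hopkins, Games Econ. Behav. **52**, 133 (2005).

[14] J. Wu, Trans. Amer. Math. Soc. **350**, 4799 (1998), Sec. 3.

[15] T. Tao and V. Vu, *Additive Combinatorics* (Cambridge University Press, 2006), Ch. 7.

[16] G. Last and M. Penrose, *Lectures on the Poisson Process* (Cambridge University Press, 2017), Chs. 4 and 19.
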